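# ORDER SELECTION IN ONE-PARAMETER EXPONENTIAL FAMILY MIXTURES WITH A PLAIN LASSO PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order of a finite mixture can be selected by penalizing the gaps between its sorted atoms. The existing theory needs a concave or adaptive gap penalty, a second penalty on the mixing proportions, and an upper bound on the order. It excludes the plain Lasso, which acts on the two extreme atoms only. We prove that the plain Lasso alone suffices for mixtures from a regular one-parameter exponential family whose sample space is infinite or sufficiently large. No upper bound, compactness or separation condition is needed. When there are at least two components, the estimator is consistent for both the order and the mixing distribution if and only if its tuning parameter satisfies $\sqrt n\ll\lambda_n\ll n$. For families whose natural parameter ranges over the whole line, such as the normal and the Poisson, we also study fits supported in a fixed compact interval. With probability tending to one, no stationary point has too many atoms, and every local maximizer other than the one-component fit has the true order. A variant that requires only convex programs detects the order at the optimal Hellinger resolution, up to an arbitrarily slowly diverging factor.

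KEY WORDS: Finite mixture model, Gradient function, Lasso, Order selection, Rule of signs.

## 1. INTRODUCTION

The number of components is often the first thing one wants to learn from a mixture model. The likelihood alone does not supply it. A fit that is allowed too many components tends to use them, either as atoms with little mass or as near copies of other atoms.

Several kinds of remedy are available. Information criteria compare maximized likelihoods across orders (Leroux 1992; Keribin 2000). They need no upper bound on the order (Gassiat and van Handel 2013), but they require a non-convex global maximization at each order. A second class of methods avoids the likelihood. De Castro, Gadat, Marteau, and Maugis-Rabusseau (2021) recover the order of a location mixture by a convex least-squares program under a non-degeneracy condition. Gassiat and Naulet (2026) obtain minimax rates for normal location mixtures with a spectral estimator. A third class fuses the atoms of one large fit. The MSCAD method of Chen and Khalili (2008) combines the penalty of Chen and Kalbfleisch (1996) on the mixing proportions with the SCAD penalty of Fan and Li (2001) on the gaps between sorted atoms. Manole and Khalili (2021) extended the method to vector parameters and completed its consistency theory. Their results concern global maximizers, and assume a compact parameter space and a known upper bound.

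The simplest gap penalty, the Lasso (Tibshirani 1996), does not meet the conditions of that theory, and it looks unpromising. The gaps add up to the distance between the two extreme atoms. Any number of atoms can be inserted between these two at no cost.

In this paper, we show that the likelihood declines to insert them. For one-parameter exponential families with a large enough sample space, a slight inward pressure on the extreme atoms removes every superfluous atom, wherever it lies. We prove the following.

1. The plain Lasso selects the order exactly whenever $\lambda/n$ is small but exceeds a constant multiple of the error of the empirical distribution function. This holds sample by sample, and it leads to a necessary and sufficient condition for consistency. In regression the Lasso needs an irrepresentable condition (Zhao and Yu 2006). Here nothing of that kind is required.
2. Suppose that the natural parameter space is the whole line, and consider fits supported in a compact interval. Then overfitting is excluded at all stationary points, uniformly over the true atoms and proportions. The only possible local maximizer of the wrong order is the one-component fit.
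3. In the same setting, the order can be found by convex programming, at essentially the best resolution that any method can achieve.

The proofs build on earlier ideas. The gradient function is due to Lindsay (1983), and Lindsay and Roeder (1992, 1997) connected the sign changes of mixture residuals with the order. Chebyshev systems were used to dispense with separation in super-resolution by Schiebinger, Robeva, and Recht (2018) and Duval (2020). Lemma 1 adapts the interpolation and moment comparison arguments of Wu and Yang (2020) and Doss, Wu, Yang, and Zhou (2023). For the unpenalized nonparametric fit to a finite normal mixture, the likelihood ratio and the number of atoms are known to be bounded in probability (Zhang and Volgushev 2026; Han, Shen, and Wu 2026). The main new step is Lemma 2. It shows that a stationary fit can have too many atoms only if it lies within sampling error of the truth.

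Section 2 defines the estimator and explains why it works. Section 3 states the results, and Section 4 discusses computation. Section 5 treats an unknown normal variance and a misspecified model. Section 6 concludes, and the proofs are in the Appendix.

## 2. MIXTURE MODEL AND THE LASSO ESTIMATOR

Consider the densities

$$f(y;\theta)=\exp\{\theta y-A(\theta)\},\qquad \theta\in\Theta, \tag{1}$$

with respect to a $\sigma$-finite measure $\nu$ on the line, where $\Theta$ is the natural parameter space. A *mixing distribution* is a probability measure $G$ with compact support in $\Theta$. It defines the density $f(y;G)=\int f(y;\theta)\,dG(\theta)$. Its *hull* is the smallest interval containing its support, and its *range* $R(G)$ is the length of the hull.

The true mixing distribution $G_0$ has atoms $\theta_{01}<\cdots<\theta_{0K_0}$ with positive masses $\pi_{0k}$. We write $F_0$ for the distribution function of $f(y;G_0)$. Given observations $y_1,\ldots,y_n$, let $F_n$ be the empirical distribution function and let $l_n(G)=\sum_i\log f(y_i;G)$.

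If $G$ has sorted atoms $\theta_k$ and gaps $\eta_k=\theta_{k+1}-\theta_k$, then $\sum_k|\eta_k|=R(G)$. For $\lambda>0$ we therefore define

$$\tilde l_n(G)=l_n(G)-\lambda R(G). \tag{2}$$

The *Lasso estimator* $\hat G_n$ is any maximizer of (2) over all mixing distributions. The selected order is its number of atoms.

The gradient function of $G$ is

$$D(\theta)=\frac1n\sum_{i=1}^n\frac{f(y_i;\theta)}{f(y_i;G)}-1 .$$

Suppose that $G$ has atoms $\theta_1<\cdots<\theta_m$ with positive masses $\pi_k$, where $m\ge2$. We call $G$ a *stationary point* if the derivatives of (2) in its atoms and proportions vanish, that is, if

$$D(\theta_k)=0\ \ (1\le k\le m),\qquad D'(\theta_k)=0\ \ (1<k<m),\qquad \pi_mD'(\theta_m)=-\pi_1D'(\theta_1)=\lambda/n. \tag{3}$$

For $m=1$ the condition is $D'(\theta_1)=0$, which gives the one-component maximum likelihood fit.

We call $G$ a *local maximizer* if it cannot be improved by any mixing distribution that is sufficiently close to it weakly and has a sufficiently close hull. This definition allows a small atom to be inserted in the hull. Every local maximizer is a stationary point (Lemma 3).

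To see why the method works, suppose that the sample is infinite. Because $G_0$ has $K_0$ atoms, a non-zero residual $f(y;G_0)-f(y;G)$ changes sign at most $2K_0$ times. If it does so $2K_0$ times, it is negative in the tails. The gradient function inherits both restrictions. A stationary point with more than $K_0$ atoms violates them, since its gradient function has at least $2K_0$ zeros and is positive just outside the hull.

In a finite sample, superfluous atoms can therefore appear only when the residual is small enough to be masked by noise. The penalty does not have to act on those atoms. It only has to keep the residual above the noise.

## 3. THEORETICAL PROPERTIES

We measure the noise by

$$W_n=\int e^{\kappa|y|}\,|F_n(y)-F_0(y)|\,dy ,$$

where $\kappa>0$ is specified in each theorem. For a random sample from $F_0$ we have $E(W_n^2)=O(1/n)$.

Conditions $A_1$–$A_3$ are listed in the Appendix. All three hold for normal location mixtures with known variance, for Poisson mixtures, and for binomial mixtures with at least $4K_0$ trials. Conditions $A_1$ and $A_2$ also hold for gamma and negative binomial mixtures with known shape, and for normal scale mixtures with known mean.

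**Theorem 1** *(Exact selection). Assume $A_1$ and $A_2$, and choose $\kappa>0$ with $[\theta_{01}-4\kappa,\theta_{0K_0}+4\kappa]\subset\Theta$. There are positive constants $c$ and $C$, depending only on the family, $G_0$ and $\kappa$, with the following property. For every $n$, every sample and every $\lambda$ such that*

$$CW_n<\lambda/n<c, \tag{4}$$

*the Lasso estimator exists, it has exactly $K_0$ atoms, and its sorted atoms and proportions satisfy*

$$\max_k\{|\hat\theta_k-\theta_{0k}|+|\hat\pi_k-\pi_{0k}|\}\le C\lambda/n. \tag{5}$$

Theorem 1 makes no assumption on how the data were generated. The maximizer has $K_0$ atoms, so imposing any upper bound $K\ge K_0$ would not change it. For random samples, both ends of the window (4) are of the right order.

**Theorem 2** *(Necessary and sufficient condition). Assume $A_1$ and $A_2$. Let the data be a random sample from $F_0$, and let $\lambda=\lambda_n>0$ be non-random. If $K_0\ge2$, the following statements are equivalent.*

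*(a) $\lambda_n/\sqrt n\to\infty$ and $\lambda_n/n\to0$.*

*(b) With probability tending to one $\hat G_n$ exists and has $K_0$ atoms, and $\hat G_n$ converges weakly to $G_0$ in probability.*

*If $K_0=1$, then (a) implies (b).*

By (5), the estimation error can be made to exceed $n^{-1/2}$ by an arbitrarily slowly diverging factor. An unpenalized refit at the selected order coincides, with probability tending to one, with the fit that knows $K_0$.

The criterion (2) is not concave, so it matters what happens away from its global maximum. In the next two theorems, $J$ is a compact interval of length $|J|>0$ that contains the atoms of $G_0$, and $\kappa=2|J|$.

**Theorem 3** *(Stationary points and local maximizers). Assume $A_1$–$A_3$.*

*(a) There is a constant $C$, depending only on the family, $J$ and $K_0$, such that if $\lambda>CnW_n$, then no stationary point supported in $J$ has more than $K_0$ atoms. For a random sample from $F_0$ and any $\lambda_0>0$, the probability that such a point exists for some $\lambda\ge\lambda_0$ is at most $Cn/\lambda_0^2$.*

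*(b) There are positive constants $c$ and $C$, which may also depend on $G_0$, such that under (4) every local maximizer supported in $J$ either is the one-component fit, or has exactly $K_0$ atoms and satisfies (5).*

The bound in (a) does not deteriorate when true atoms approach each other or true proportions approach zero.

Chen and Khalili (2008) remarked that close subpopulations lead to underestimation, and attributed this to poor identifiability. The last theorem shows that a variant of the Lasso underestimates essentially only when every method must.

For a closed interval $T\subset J$, let $G_T$ be any maximizer of $l_n$ among the distributions on $T$. Finding $G_T$ is a convex program. Call $l_n(G_J)-l_n(G_T)$ the *deficit* of $T$. Given a threshold $t>0$, define $\hat K_t$ as follows.

- If some single point of $J$ has deficit at most $2t$, put $\hat K_t=1$.
- Otherwise, take any interval $T$ with deficit in $[t,2t]$, and let $\hat K_t$ be the number of support points of $G_T$.

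Put $h^2(G)=\int\{f(y;G)^{1/2}-f(y;G_0)^{1/2}\}^2d\nu$. Let $d_0$ be the infimum of $h(G)$ over the distributions on $J$ with fewer than $K_0$ atoms, with $d_0=\infty$ if $K_0=1$.

**Theorem 4** *(Optimal resolution). Assume $A_1$–$A_3$. There is a constant $C$, depending only on the family, $J$ and $K_0$, such that the following statements hold. In (b) and (c) the data are a random sample.*

*(a) For every sample and every $T\subset J$ whose deficit exceeds $CnW_n^2$, the distribution $G_T$ has at most $K_0$ support points.*

*(b) Under $G_0$, $P(\hat K_t>K_0)\le C/t$. If $nd_0^2>Ct$, then $P(\hat K_t\ne K_0)\le C/t$.*

*(c) Let $\tilde K$ be any order estimator such that $P(\tilde K\ge K_0)\le\alpha$ under every distribution on $J$ with fewer than $K_0$ atoms. Then, under $G_0$, $P(\tilde K=K_0)\le\alpha+\sqrt n\,d_0$.*

Thus no method can make both errors vanish unless $nd_0^2\to\infty$. For any $t_n\to\infty$, the estimator $\hat K_{t_n}$ does so as soon as $nd_0^2>Ct_n$. Here $G_0$ may vary with $n$, with $K_0$ and $J$ fixed.

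## 4. NUMERICAL SOLUTION

**Convex programs.** Let $\bar\theta$ be the best single atom in $J$, and put $T_s=\bar\theta+s(J-\bar\theta)$ for $0\le s\le1$. The deficit of $T_s$ is non-increasing in $s$ and vanishes at $s=1$. Since $\partial\log f(y;\theta)/\partial\theta=y-A'(\theta)$, it is also Lipschitz in $s$, with constant $|J|\sum_i(|y_i|+\max_J|A'|)$.

Hence, unless $\hat K_t=1$ by the first clause of its definition, bisection finds an interval with deficit in $[t,2t]$. For $t\ge1$ this takes $O_p(\log n)$ convex programs. Similarly, $\hat G_n$ can be found by maximizing $l_n(G_{[a,b]})-\lambda(b-a)$ over the two numbers $a\le b$.

**EM algorithm.** Criterion (2) also admits an EM algorithm with an explicit M-step, started from any number of atoms.

*E-step.* Compute $w_{ik}=\pi_kf(y_i;\theta_k)/f(y_i;G)$, $n_k=\sum_iw_{ik}$ and $\bar y_k=\sum_iw_{ik}y_i/n_k$.

*M-step.* Put $\pi_k=n_k/n$, and find $\mu_-$ and $\mu_+$ from

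$$\sum_kn_k(\bar y_k-\mu_+)_+=\lambda=\sum_kn_k(\mu_--\bar y_k)_+ .$$

If $\mu_-<\mu_+$, solve $A'(\theta_k)=\min\{\max(\bar y_k,\mu_-),\mu_+\}$. Otherwise set every $A'(\theta_k)$ equal to the sample mean.

The penalty thus only winsorizes the component means. At a fixed point with positive proportions, $n\pi_kD'(\theta_k)=n_k\{\bar y_k-A'(\theta_k)\}$. After equal atoms are merged, such a point satisfies (3), so Theorem 3(a) limits its order if it lies in $J$. A fixed point need not be a local maximizer, and it may have too few atoms. We make no claim about the speed of the iteration.

## 5. EXAMPLES

**Example 1. (Unknown normal variance)** Suppose that the components are normal with a common unknown variance $\sigma_0^2$. Because Theorem 1 is deterministic, a crude estimate of $\sigma_0$ can be plugged in. Following the characteristic-function approach of Butucea and Matias (2005), put $\tau=(\log n)^{1/3}$ and

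$$\hat\sigma^2=\min_{\tau\le u\le2\tau}\Big\{-\frac{2}{u^2}\log\Big|\int e^{\mathrm iuy}\,dF_n(y)\Big|\Big\}.$$

**Corollary 1** *Let the data be a random sample from a normal mixture of order $K_0$ with common variance $\sigma_0^2>0$. Apply the unit-variance Lasso estimator to $y_i/\hat\sigma$, with $\lambda_n=n/\sqrt{\log n}$. With probability tending to one, it has exactly $K_0$ atoms.*

No bound on the order, the means or the variance is used.

**Example 2. (A slightly wrong model)** Under misspecification, a posterior distribution for the number of components can diverge (Cai, Campbell, and Broderick 2021). The Lasso is stable. In the setting of Theorem 1, take $\lambda=n\gamma$ with a fixed $\gamma\in(0,c)$. Let the data be a random sample from any distribution function $F$ with $\int e^{\kappa|y|}|F-F_0|\,dy<\gamma/C$. By the strong law, $W_n$ converges almost surely to this integral. Hence $\hat G_n$ has exactly $K_0$ atoms for all large $n$, although $F$ need not be a mixture from the family.

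## 6. CONCLUSIONS

For one-parameter exponential family mixtures, the two kinds of overfitting do not need separate penalties. A penalty on the range removes both, because the true order limits how often the residual can change sign. Under $A_1$ and $A_2$ this gives a consistent selector without an upper bound or a compact parameter space, together with the exact range of valid tuning parameters.

The results have limits. The argument is one-dimensional, and it does not cover joint maximization over a structure parameter. The constants come from compactness arguments and are not explicit. We expect them to be large when components are far apart, since the pressure on the extreme atoms then reaches the interior only weakly. We have not studied finite-sample performance by simulation.

## APPENDIX: Regularity Conditions and Proofs

**Regularity Conditions**

$A_1$. The family has the form (1), and $\Theta=\{\theta:\int e^{\theta y}d\nu<\infty\}$ is a non-empty open interval.

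$A_2$. The support of $\nu$ has more than $4K_0$ points.

$A_3$. $\Theta$ is the whole line.

We write $K=K_0$, $\gamma=\lambda/n$, $f_G=f(\cdot;G)$ and $f_0=f(\cdot;G_0)$. Formula (1) defines these functions for every real $y$. The symbol $\partial$ denotes differentiation in $\theta$, and $\mathrm{KL}(G)=\int f_0\log(f_0/f_G)\,d\nu$.

**Rule of signs.** We use two classical facts (Karlin 1968). Zeros are counted with multiplicity.

(S1) Let $\mu$ be a non-zero signed measure. Suppose that the line is a union of $p+1$ consecutive intervals, possibly single points, on each of which $\mu$ has one sign. Then $\int e^{xz}d\mu(z)$ has at most $p$ zeros in any open interval where it converges absolutely.

(S2) A non-zero function $\sum_jP_j(x)e^{z_jx}$, with distinct real $z_j$ and polynomials $P_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros.

We also need the following consequence of (S1).

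(S3) If $H$ has $k$ atoms and $G\ne H$, then $f_H-f_G$ has at most $2k$ real zeros. If it has $2k$, it is negative for large $y$.

Indeed, the measure $e^{-A}(H-G)$ is positive at no more than $k$ points and non-positive elsewhere. If there are $2k$ zeros, it must have negative mass to the right of all these points, and that mass dominates as $y\to\infty$.

**Setting of the lemmas.** Fix a compact interval $J$ containing the atoms of $G_0$, and $\kappa>0$ with $J+[-3\kappa,3\kappa]\subset\Theta$. Put $f^*(y)=\max_{\theta\in J}f(y;\theta)$. Let $\mathcal G$ be a class of distributions on $J$ such that, for some $M$,

$$f^*(y)\le Me^{\kappa|y|/2}f_G(y)\qquad\text{for all } y \text{ and all } G\in\mathcal G. \tag{A.1}$$

We use two choices, for both of which (A.1) is immediate from (1).

- For Theorems 1 and 2, $J=[\theta_{01}-\kappa/4,\theta_{0K}+\kappa/4]$. The class $\mathcal G$ consists of the distributions on $J$ that give mass at least $\frac12\min_k\pi_{0k}$ to each of the two closed end intervals of length $\kappa/2$.
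- For Theorems 3 and 4, $J$ is given, $\kappa=2|J|$, and $\mathcal G$ contains all distributions on $J$.

The positive constants $c$ and $C$ may change from line to line. In Lemmas 1 and 2 they depend only on the family, $J$, $\kappa$, $M$ and $K$.

Note that $\int e^{3\kappa|y|}f^*d\nu<\infty$. For a random sample from $F_0$, Minkowski's and Markov's inequalities therefore give

$$\{E(W_n^2)\}^{1/2}\le n^{-1/2}\int e^{\kappa|y|}\{F_0(1-F_0)\}^{1/2}dy\le Cn^{-1/2}. \tag{A.2}$$

For any sample, integration by parts gives

$$\Big|\int\psi\,d(F_n-F_0)\Big|\le W_n\sup_y e^{-\kappa|y|}|\psi'(y)|. \tag{A.3}$$

Let $\phi[t_1,\ldots,t_j]$ denote a divided difference, with repeated nodes allowed. Consider the functionals

$$\mathcal L\phi=\sum_{j=1}^{2K}a_j\,\phi[t_1,\ldots,t_j]+\int\phi[t_1,\ldots,t_{2K},\theta]\,d\rho(\theta), \tag{A.4}$$

where $t_j\in J$, $\rho$ is a non-negative measure on $J$, and $\sum_j|a_j|+\rho(J)=1$. Let $\mathcal R$ be the set of all functions $r(y)=\mathcal Lf(y;\cdot)$.

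**Lemma 1** *Assume $A_1$ and $A_2$, and let $G\in\mathcal G$.*

*(a) For all $r,\tilde r\in\mathcal R$,*

$$c\le\int\frac{|r\tilde r|}{f^*}d\nu\le\int\frac{|r\tilde r|}{f_G}d\nu\le C,\qquad\Big|\int\frac r{f_G}\,d(F_n-F_0)\Big|\le CW_n .$$

*(b) There are $\Delta=\Delta(G)\ge0$ and a functional (A.4) such that $\int\phi\,d(G-G_0)=\Delta\,\mathcal L\phi$ for every smooth $\phi$. In particular, $f_G-f_0=\Delta r$ with $r\in\mathcal R$. Moreover, $\Delta\to0$ when $G\to G_0$ weakly.*

*(c) $c\Delta^2\le h^2(G)\le \mathrm{KL}(G)\le C\Delta^2$, and $|\{l_n(G)-l_n(G_0)\}/n+\mathrm{KL}(G)|\le C\Delta W_n$.*

*Proof.* (a) A divided difference of order $j$ is an average of $\phi^{(j)}/j!$. Hence $|r|+|r'|\le C(1+|y|)^{2K}f^*$. Also $|f_G'|\le Cf_G$. By (A.1),

$$|r/f_G|+|r'/f_G|+|(r/f_G)'|\le Ce^{\kappa|y|}. \tag{A.5}$$

The two upper bounds follow from (A.5) and (A.3).

We next show that each $r\in\mathcal R$ vanishes at no more than $2K$ points. Suppose that it vanishes at distinct points $x_0,\ldots,x_{2K}$. Then $\mathcal L$ annihilates the span $U$ of the functions $f(x_i;\cdot)$. By (S2), $U$ has dimension $2K+1$ and its non-zero members have at most $2K$ zeros. Hermite interpolation from $U$ at $2K+1$ nodes is therefore always possible.

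Choose a non-zero $\phi\in U$ with $\phi[t_1,\ldots,t_j]=0$ for all $j\le2K$. The continuous function $\phi[t_1,\ldots,t_{2K},\theta]$ cannot vanish on $J$, since $\phi$ would then have $2K+1$ zeros. So $\mathcal L\phi=0$ forces $\rho=0$. Now choose $\phi\in U$ with $\phi[t_1,\ldots,t_j]=a_j$ for all $j$. This gives $\sum_j a_j^2=0$, contrary to the normalization.

Thus $r\tilde r$ vanishes at no more than $4K$ points, and $\int|r\tilde r|/f^*d\nu>0$ by $A_2$. The triples $(t,a,\rho)$ form a compact set when $\rho$ has the weak topology. The integral is continuous in these parameters by dominated convergence. This gives the lower bound.

(b) Let $t_1,\ldots,t_{2K}$ list each true atom twice, and put $\omega_j(\theta)=\prod_{i\le j}(\theta-t_i)$. Newton's formula reads

$$\phi(\theta)=\sum_{j=1}^{2K}\phi[t_1,\ldots,t_j]\,\omega_{j-1}(\theta)+\phi[t_1,\ldots,t_{2K},\theta]\,\omega_{2K}(\theta).$$

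Here $\omega_{2K}\ge0$, and $\omega_{2K}$ vanishes on the support of $G_0$. Integrate against $G-G_0$ and normalize by

$$\Delta=\sum_{j=1}^{2K}\Big|\int\omega_{j-1}\,d(G-G_0)\Big|+\int\omega_{2K}\,dG .$$

All the claims follow.

(c) By (a) and (b), $h^2\ge\Delta^2\int r^2/(4f^*)\,d\nu\ge c\Delta^2$, and $h^2\le \mathrm{KL}\le\Delta^2\int r^2/f_G\,d\nu\le C\Delta^2$. The expression inside the absolute value equals $\int\log(f_G/f_0)\,d(F_n-F_0)$. The derivative of the integrand is $\Delta(r'-rf_0'/f_0)/f_G$, and $f_0'/f_0$ is bounded. Apply (A.5) and (A.3). ♠

For $G\in\mathcal G$, put $e=f_0-f_G$ and define the linear functional

$$\Lambda(q)=\int\frac q{f_G}\,dF_n-\int q\,d\nu=\int\frac q{f_G}\,d(F_n-F_0)+\int\frac{qe}{f_G}\,d\nu . \tag{A.6}$$

Then $\Lambda\{\partial^jf(\cdot;\theta)\}=D^{(j)}(\theta)$. The functions $\partial f$ and $\partial^2f/2$ belong to $\mathcal R$, so Lemma 1 gives

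$$\max_J\,(|D'|+|D''|)\le C(\Delta+W_n). \tag{A.7}$$

**Lemma 2** *Assume $A_1$ and $A_2$, and let $G\in\mathcal G$. Suppose that there are points $\theta_1<\cdots<\theta_{K+1}$ in $J$ such that $D(\theta_k)=0$ for all $k$, $D'(\theta_k)=0$ for $2\le k\le K$, and $D'(\theta_{K+1})\ge0$. Then $\Delta\le CW_n$.*

*Proof.* We may assume $G\ne G_0$. Let $u_1,\ldots,u_{2K+1}$ be the functions

$$f(\cdot;\theta_1),\ \ f(\cdot;\theta_2),\ \partial f(\cdot;\theta_2),\ \ \ldots,\ \ f(\cdot;\theta_{K+1}),\ \partial f(\cdot;\theta_{K+1}).$$

By assumption, $\Lambda(u_j)=0$ for $j\le2K$, and $\Lambda(u_{2K+1})\ge0$.

By (S3), $e$ changes sign at $p\le2K$ points. Choose a non-zero $q$ in the span of $u_1,\ldots,u_{p+1}$ that vanishes at these points. By (S2), they are its only zeros and they are simple. We can therefore choose the sign of $q$ so that $qe\ge0$ everywhere.

If $p<2K$, then $\Lambda(q)=0$. If $p=2K$, then $e$ is negative for large $y$ by (S3), and so is $q$. Since $u_{2K+1}$ is positive for large $y$ and dominates the other $u_j$ there, its coefficient in $q$ is not positive. In both cases $\Lambda(q)\le0$.

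The span of the $u_j$ is also spanned by the successive divided differences of $f(y;\cdot)$ at the nodes $\theta_1,\theta_2,\theta_2,\ldots,\theta_{K+1},\theta_{K+1}$. After multiplying $q$ by a positive number, we may therefore assume that $q$ or $-q$ belongs to $\mathcal R$. Lemma 1 and (A.6) now give

$$c\Delta\le\int\frac{|q||e|}{f_G}\,d\nu=\int\frac{qe}{f_G}\,d\nu\le-\int\frac q{f_G}\,d(F_n-F_0)\le CW_n .\qquad ♠$$

If $G\in\mathcal G$ is a stationary point with $m>K$ atoms, Lemma 2 applies to its first $K+1$ atoms. By (3) and (A.7), we also have $\gamma\le D'(\theta_m)\le C(\Delta+W_n)$. Hence

$$\gamma\le CW_n\quad\text{whenever some stationary point in }\mathcal G\text{ has more than }K\text{ atoms.} \tag{A.8}$$

**Lemma 3** *Assume $A_1$. Every local maximizer $G$ of (2) is a stationary point, and $D\le0$ on its hull.*

*Proof.* Let $[a,b]$ be the hull. Mixing $G$ with a small mass at $\theta\in[a,b]$ leaves the penalty unchanged, so $D(\theta)\le0$. Since $\int D\,dG=0$, the function $D$ vanishes on the support.

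If $a<b$, contracting $G$ towards $a$ shows that $\gamma(b-a)\le\int(\theta-a)D'(\theta)\,dG$. So the analytic function $D$ is not identically zero, and the support is finite. Differentiating (2) in each atom gives (3). If $a=b$, differentiating in the single atom gives $D'(a)=0$. ♠

**Lemma 4** *Assume $A_1$ and $A_2$. There are positive constants $\epsilon$ and $C$, which may depend on $G_0$, such that every $G\in\mathcal G$ with $\Delta\le\epsilon$ has at least $K$ support points. If such a $G$ is a stationary point with exactly $K$ atoms, and $W_n\le\epsilon$, then*

$$\max_k\{|\theta_k-\theta_{0k}|+|\pi_k-\pi_{0k}|\}\le C\Delta\le C^2(W_n+\gamma).$$

*Proof.* Take smooth functions $\phi_k$ with small disjoint supports, where $\phi_k=1$ near $\theta_{0k}$. By Lemma 1(b), integrals of fixed smooth functions against $G-G_0$ are $O(\Delta)$. For small $\epsilon$, it follows that $G$ has mass in each of the neighborhoods on which some $\phi_k$ equals one.

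If $G$ has exactly $K$ atoms, there is one in each neighborhood. Integrating $\phi_k$ and $(\theta-\theta_{0k})\phi_k$ then gives the first inequality.

For the second, (A.6) and Lemma 1 give

$$\int D\,dG_0=\Lambda(e)\ge c\Delta^2-C\Delta W_n .$$

Stationarity gives $D(\theta_k)=0$ and $|D'(\theta_k)|\le C\gamma$. Expanding $D(\theta_{0k})$ about $\theta_k$ and using (A.7), we obtain

$$\int D\,dG_0\le C\gamma\Delta+C(\Delta+W_n)\Delta^2 .$$

For small $\epsilon$ the last term is at most $c\Delta^2/2$, and the result follows. ♠

**Proof of Theorem 1.** We first localize all $G$ with $\tilde l_n(G)\ge\tilde l_n(G_0)$. Let $\delta$ be the distance between the hulls of $G$ and $G_0$. The derivative $(\log f_G)'(y)$ is the posterior mean of $\theta$, so it lies in the hull of $G$. Hence $|\{\log(f_G/f_0)\}'|\le R(G)+R(G_0)+\delta$. By (A.3),

$$\mathrm{KL}(G)+(\gamma-W_n)R(G)\le(\gamma+W_n)R(G_0)+W_n\delta. \tag{A.9}$$

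Suppose that $\delta\ge1$ and that $G$ lies to the right of $b=\theta_{0K}$. Jensen's inequality and the convexity of $A$ give

$$\mathrm{KL}(G)\ge-\log\int e^{-\delta y}f_G\,d\nu-\delta\int y\,dF_0\ge A(b+\delta)-A(b)-\delta A'(b)\ge c_1\delta,$$

where $c_1>0$ does not depend on $G$. The left side is treated in the same way. So $\delta\le1+\mathrm{KL}(G)/c_1$ in all cases.

Now take any sequence of samples, tuning parameters and such distributions $G$, along which $\gamma\to0$ and $W_n/\gamma\to0$. By (A.9) and the bound on $\delta$, we have $\mathrm{KL}(G)\to0$ and $\limsup R(G)\le R(G_0)$. The supports stay in a bounded set.

Let $G^*$ be a weak limit point on the closure of $\Theta$. At a finite endpoint of $\Theta$ we have $A\to\infty$, so $f(y;\cdot)$ extends continuously by zero. Along the subsequence, $f_G\to f_{G^*}$ pointwise, while $f_G\to f_0$ in $L^1(\nu)$ by Pinsker's inequality. Thus $f_{G^*}=f_0$ on the support of $\nu$. The measure $e^{-A}(G^*-G_0)$ is negative at no more than $K$ points, so it vanishes by (S1) and $A_2$. Hence $G^*=G_0$.

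Weak convergence to $G_0$ and the bound on the range imply that the hull of $G$ converges to that of $G_0$. So $G\in\mathcal G$ eventually, and $\Delta\to0$.

It follows that, for suitable $c$ and $C$ in (4), every $G$ with $\tilde l_n(G)\ge\tilde l_n(G_0)$ belongs to $\mathcal G$ and has $\Delta\le\epsilon$. We may also assume $W_n\le\min(\epsilon,\gamma)$.

The function $\tilde l_n$ is upper semicontinuous on the weakly compact set of distributions on $J$, so a global maximizer exists. By Lemma 3, every maximizer is a stationary point. By (A.8), it has at most $K$ atoms when $C$ is large. Lemma 4 shows that it has exactly $K$ atoms and satisfies (5). ♠

**Proof of Theorem 2.** Theorem 1 and (A.2) show that (a) implies (b).

Assume (b) and $K\ge2$. The atoms and proportions of $\hat G_n$ converge to the true ones. Hence $\hat G_n\in\mathcal G$ with probability tending to one, and $\Delta=o_p(1)$. By (3) and (A.7), $\gamma\le C(\Delta+W_n)=o_p(1)$. So $\lambda_n/n\to0$.

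Suppose that $\sqrt n\gamma$ is bounded along a subsequence, and work along it. Let $\xi$ denote the vector of atoms and proportions of a $K$-component mixture, with density $f_\xi$, true value $\xi_0$ and estimate $\hat\xi$. By Lemma 4, $\hat\xi-\xi_0=O_p(n^{-1/2})$.

Fix $\theta^*\in(\theta_{01},\theta_{02})$, and put

$$q_\xi=f(\cdot;\theta^*)-\sum_{k=1}^K\{\alpha_kf(\cdot;\theta_k)+\beta_k\,\partial f(\cdot;\theta_k)\},\qquad\psi_\xi=q_\xi/f_\xi .$$

Choose the constants $\alpha_k$ and $\beta_k$ by orthogonal projection in $L^2(\nu/f_0)$. Then $\psi_{\xi_0}$ is $\nu$-orthogonal to every $f(\cdot;\theta_{0k})$ and $\partial f(\cdot;\theta_{0k})$. Under $F_0$ it has mean zero, and its variance is positive by (S2) and $A_2$.

By Lemma 3 and (3), we have $D(\theta^*)\le0$, $D(\hat\theta_k)=0$ and $|D'(\hat\theta_k)|\le C\gamma$. So $\Lambda(q_{\hat\xi})\le C\gamma$ with probability tending to one.

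For $\xi$ near $\xi_0$, the ratios $f(y;\theta^*)/f_\xi$ and $f(y;\theta_k)/f_\xi$ are bounded. Hence $\psi_\xi$ and its derivatives of order up to two in $(y,\xi)$ are bounded by a polynomial in $|y|$. By (A.3), the first term of (A.6) is

$$\int\psi_{\hat\xi}\,d(F_n-F_0)=\int\psi_{\xi_0}\,dF_n+O_p(n^{-1}).$$

The second term is $\int\psi_{\hat\xi}(f_0-f_{\hat\xi})\,d\nu$. Its linear part in $\hat\xi-\xi_0$ vanishes by orthogonality, so it is $O_p(n^{-1})$.

Thus $\sqrt n\int\psi_{\xi_0}dF_n$ is below a fixed constant with probability tending to one. This contradicts the central limit theorem. Hence $\lambda_n/\sqrt n\to\infty$. ♠

**Proof of Theorem 3.** Part (a). This follows from (A.8), (A.2) and Markov's inequality.

Part (b). By Lemma 3, a local maximizer with one atom is the one-component fit. Take any sequence of samples and tuning parameters with $\gamma\to0$ and $W_n/\gamma\to0$, together with local maximizers $G$ on $J$ that have at least two atoms. By Lemma 3 and part (a), they eventually have at most $K$ atoms. By Lemma 4, it suffices to prove that $G\to G_0$.

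Suppose instead that, along a subsequence, $G\to G^*\ne G_0$ and the hulls converge to $[a,b]$. Then $G^*$ has $k\le K$ atoms. Put $e^*=f_0-f_{G^*}$. By (A.6), Lemma 1(a) and dominated convergence, $D$ and its first two derivatives converge uniformly on $J$ to those of

$$D^*(\theta)=e^{-A(\theta)}\int e^{\theta y}\,\frac{e^*(y)}{f_{G^*}(y)}\,d\nu(y).$$

By Lemma 3, $D^*\le0$ on $[a,b]$. Each atom of $G^*$ is a limit of atoms of $G$ whose masses are bounded away from zero. By (3), both $D^*$ and its derivative vanish there.

By (S3), $e^*$ has at most $2k$ zeros. By $A_2$ and (S1), so has $D^*$. The $k$ atoms of $G^*$ are therefore its only zeros, and each is exactly double. Moreover,

$$\int D^*dG_0=\int (e^*)^2/f_{G^*}\,d\nu>0 .$$

So $D^*$ is positive away from these atoms, and its second derivative is positive at them. This forces $a=b$. Hence $R(G)\to0$, and $D''\ge c>0$ on the hull of $G$ eventually.

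Let $\mu$ and $v>0$ be the mean and variance of $G$. Move each atom $\theta$ to $\theta+s(\theta-\mu)$. The penalty is linear in $s$, so the second derivative of $\tilde l_n/n$ at $s=0$ is

$$\int(\theta-\mu)^2D''(\theta)\,dG-\int(u/f_G)^2\,dF_n,\qquad u(y)=\int(\theta-\mu)\,\partial f(y;\theta)\,dG(\theta).$$

The first term is at least $cv$. Subtracting $\partial f(y;\mu)$ inside the integral for $u$ shows that $|u/f_G|\le Cv(1+y^2)e^{R(G)|y|}$. Since $R(G)\to0$ and $\int e^{\kappa|y|}dF_n\le C+\kappa W_n$, the second term is $O(v^2)$. As $v\to0$, the second derivative is eventually positive. This contradicts local maximality. ♠

**Proof of Theorem 4.** By Lemma 1(c), every $G$ on $J$ satisfies

$$-C\Delta W_n-C\Delta^2\le\{l_n(G)-l_n(G_0)\}/n\le C\Delta W_n-c\Delta^2. \tag{A.10}$$

In particular, $0\le l_n(G_J)-l_n(G_0)\le CnW_n^2$.

Part (a). As in Lemma 3, the gradient function of $G_T$ is non-positive on $T$ and vanishes on the support. Any $K+1$ support points therefore satisfy the conditions of Lemma 2. If so many exist, then $\Delta(G_T)\le CW_n$, and (A.10) gives $l_n(G_0)-l_n(G_T)\le CnW_n^2$. The deficit is then at most $CnW_n^2$.

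Part (b). By (A.2), the event $CnW_n^2<t$ has probability at least $1-C'/t$ for some constant $C'$. On this event, $\hat K_t\le K$ by (a).

In both clauses of its definition, $\hat K_t$ is the number of support points of some $G$ with $l_n(G)\ge l_n(G_0)-2t$. By (A.10) and Lemma 1(c),

$$h^2(G)\le C(W_n^2+t/n)\le C''t/n .$$

If $nd_0^2>C''t$, this $G$ has at least $K$ support points.

Part (c). The total variation distance between the laws of the sample under $G$ and under $G_0$ is at most $\sqrt n\,h(G)$. Take the infimum over all $G$ on $J$ with fewer than $K$ atoms. ♠

**Proof of Corollary 1.** Let $g$ be the characteristic function of the distribution of the component means. For $u\le2\tau$, the empirical characteristic function differs from the true one by at most $2\tau\int|F_n-F_0|\,dy=O_p(\tau n^{-1/2})$. Since $e^{2\sigma_0^2\tau^2}\tau n^{-1/2}\to0$,

$$e^{\sigma_0^2u^2/2}\Big|\int e^{\mathrm iuy}dF_n\Big|=|g(u)|+o_p(1)$$

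uniformly on $[\tau,2\tau]$. We have $|g|\le1$, and the average of $|g|^2$ over this interval tends to $\sum_k\pi_{0k}^2>0$. Hence $\hat\sigma^2-\sigma_0^2=O_p(\tau^{-2})$.

The rescaled data have empirical distribution function $F_n(\hat\sigma y)$. The function $F_0(\sigma_0y)$ is the distribution function of a unit-variance normal mixture of order $K_0$. By the triangle inequality and the normal tails of $F_0$,

$$\int e^{|y|}\,|F_n(\hat\sigma y)-F_0(\sigma_0y)|\,dy=O_p(n^{-1/2}+|\hat\sigma-\sigma_0|)=O_p\{(\log n)^{-2/3}\}.$$

This is $o_p(\lambda_n/n)$, and $\lambda_n/n\to0$. Theorem 1 applies with $\kappa=1$. ♠
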